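\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\EPS}{\mathrm{EPS}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Uniform Preferences Make Random Priority and Probabilistic Serial Nearly Agree for All but a Few Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $n$ unit-length jobs compete for $n$ time-slots, all agents order the objects in the same way and differ only in their ties. Sethuraman and Ye showed that efficiency, fairness and strategyproofness conflict even on this uniform domain. We prove that in every uniform profile, the random priority and extended probabilistic serial mechanisms give expected utilities (on a $[0,1]$ scale) within $\eps$ of each other to all but $O(\eps^{-4}\ln^2(2/\eps))$ agents, whatever the value of $n$. No object or preference needs to be replicated. For arbitrary weak preferences, let $d$ be the largest number of agents who can be given one object each so that each strictly prefers her own object to those of the others. The uniform domain is the case $d=1$. Over profiles with $d\le\alpha n$, the worst-case average difference between the two mechanisms is $\alpha^{1/4}$, up to factors logarithmic in $1/\alpha$. Moreover, at most $O(d/\eps^4)$ agents can gain more than $\eps$ by manipulating the extended probabilistic serial mechanism.
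\end{abstract}

\section{Introduction}

We consider the problem of assigning $n$ objects to $n$ agents by lottery, using only the agents' ordinal preferences. The choice of a mechanism is usually a choice between two. The \emph{Random Priority} (RP) mechanism is strategyproof, but its lotteries can be inefficient and can create envy. The \emph{Probabilistic Serial} (PS) mechanism~\cite{BM01} and its extension to weak preferences (EPS)~\cite{KS06} are ordinally efficient and envy-free, but can be manipulated. A designer would like to know when this choice matters.

Our starting point is a paper of Sethuraman and Ye~\cite{SY14} on scheduling. The objects are time-slots. Every agent weakly prefers earlier slots, and each has her own intervals of indifference. This is the \emph{uniform} domain. In the special case in which each agent has strict preferences up to a deadline and is indifferent afterwards, the situation is well understood. There PS is strategyproof, it is characterized by its efficiency and fairness properties~\cite{BM02}, and Cr\`es and Moulin~\cite{CM01} showed that its advantage over RP vanishes as $n$ grows. Sethuraman and Ye proved that the first two facts fail on the uniform domain. Indeed, for every $n\ge4$, no mechanism on that domain is strategyproof, is ordinally efficient, and treats equals equally.

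Their examples involve three or four active agents, however large $n$ is. This leaves open how large the conflict can be. On an unrestricted domain one can place many copies of a bad example side by side, so that it affects everyone. We show that a common ranking rules this out, and we identify the feature of a profile that is responsible.

Define the \emph{diversity} $d$ of a profile to be the largest number of agents who can be given one object each so that each of them strictly prefers her own object to those of the others. The uniform profiles are exactly those with $d=1$. With utilities scaled to $[0,1]$, our results are as follows.
\begin{itemize}
\item On the uniform domain, RP and EPS differ by more than $\eps$ for at most $O(\eps^{-4}\ln^2(2/\eps))$ agents, independently of $n$.
\item For arbitrary weak preferences, the average difference between RP and EPS tends to zero whenever $d/n$ does. So does the average gain from any Pareto improvement on RP in the sense of stochastic dominance. The worst-case average difference over profiles with $d\le\alpha n$ is $\alpha^{1/4}$, up to factors logarithmic in $1/\alpha$.
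\item At most $O(d/\eps^4)$ agents can gain more than $\eps$ by misreporting under EPS.
\item In contrast, a mechanism that is exactly strategyproof and exactly envy-free has an efficiency loss that does not vanish with $n$, even on the uniform domain.
\end{itemize}
Diversity is small in many markets that are not uniform. If the slots belong to $w$ different machines, and everyone weakly prefers earlier slots on each machine, then $d\le w$, however the agents compare slots across machines. The same bound holds if each agent's preference is weakly decreasing along one of $w$ orders of the objects, or if the objects are copies of $w$ types.

The closest earlier result, apart from that of Cr\`es and Moulin, is the theorem of Che and Kojima~\cite{CK10}. They show that RP and PS converge to each other when preferences over object types are strict and the number of copies of each type grows. In such markets, Kojima and Manea~\cite{KM10} show that the incentive to manipulate PS disappears, and Liu and Pycia~\cite{LP12} extend the equivalence to a wide class of mechanisms. Vijaykumar~\cite{V21} proves that the cutoffs of RP concentrate when the number $m$ of types satisfies $m\ln m=o(n)$, and Chen and Wang~\cite{CW26} quantify the convergence in certain tiered markets. On the negative side, Manea~\cite{M09} shows that RP is rarely exactly ordinally efficient when there are many types.

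These convergence results rely on having many copies of the objects. Ours allow all $n$ objects to be distinct, and allow arbitrary ties. In exchange, they concern all but a few agents, whereas Che and Kojima obtain convergence for every agent. An example in Section~3 shows that such exceptions are unavoidable.

Following Che and Kojima, we run RP in continuous time and compare the times at which objects run out. Since there may be $n$ such times, we cannot afford to accumulate an error at each one. We instead compare the state of RP at one time with the state of EPS at another, and integrate. This step is in the spirit of Kruzhkov's doubling of variables for conservation laws~\cite{K70}, and the iteration that follows it is in the spirit of De Giorgi's method~\cite{DG57}.

\section{Preliminaries}

\subsection{Model and Definitions}

There are $n$ agents and a set $O$ of $n$ objects. Agent $i$ has a complete and transitive preference $\succsim_i$ on $O$. We describe it by her \emph{contour sets}
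\[
\emptyset=U_{i0}\subsetneq U_{i1}\subsetneq\dots\subsetneq U_{ir_i}=O,
\]
where $U_{ik}$ is the union of her $k$ best indifference classes. A profile is \emph{uniform} if the objects can be ordered so that every contour set is a prefix. An \emph{assignment} is a doubly stochastic matrix $P$. Its row $P_i$ is the lottery of agent $i$, and $P_i(U)$ is the probability that she receives an object in $U$.

The \emph{gain} of agent $i$ from replacing a lottery $\pi$ by a lottery $\pi'$ is
\[
\max_k\ \bigl(\pi'(U_{ik})-\pi(U_{ik})\bigr).
\]
This is the supremum of her increase in expected utility, over all utility functions with values in $[0,1]$ that represent $\succsim_i$.

The \emph{diversity} of a profile is the largest $d$ for which there are agents $i_1,\dots,i_d$ and objects $o_1,\dots,o_d$ with $o_j\succ_{i_j}o_l$ whenever $l\ne j$. Let $\cL$ be the family of all unions of contour sets, including $\emptyset$.

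\begin{lemma}\label{lem:div}
A profile is uniform if and only if $d=1$. In every profile, $|\cL|\le(en/d)^d$.
\end{lemma}
\begin{proof}
We have $d\ge2$ exactly when some two contour sets are not nested, which gives the first statement. For the second, suppose that every subset of $A\subseteq O$ has the form $A\cap Y$ with $Y\in\cL$. Then each $o\in A$ lies in a contour set containing no other member of $A$. The owner of that set strictly prefers $o$ to the rest of $A$, so $|A|\le d$. Thus $\cL$ has VC dimension at most $d$. By the Sauer--Shelah lemma~\cite{S72}, $|\cL|\le\sum_{j\le d}\binom nj\le(en/d)^d$.
\end{proof}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and $y_+=\max(y,0)$.

\subsection{Desirable Properties}

\paragraph{Ordinal Efficiency.}
An assignment $Q$ \emph{weakly dominates} $P$ if $Q_i(U_{ik})\ge P_i(U_{ik})$ for all $i$ and $k$. The assignment $P$ is \emph{ordinally efficient} if no $Q$ does so with at least one strict inequality.

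\paragraph{Envy-Freeness.}
The \emph{envy} of $i$ for $j$ in $P$ is her gain from replacing $P_i$ by $P_j$. An assignment is \emph{envy-free} if all envies are zero.

\paragraph{Strategyproofness.}
The gain from a misreport is the agent's gain, according to her true preference, from replacing her truthful lottery by the lottery that the misreport produces. The other reports are held fixed. A mechanism is \emph{strategyproof} if this gain is always zero.

\subsection{The Random Priority and Extended Probabilistic Serial Mechanisms}

We describe both mechanisms in the same language. A \emph{pair} is an index $(i,k)$ with $1\le k\le r_i$. A \emph{claim vector} $y$ gives each pair an amount $y_{ik}\ge0$, to be served to agent $i$ from $U_{ik}$. For a set $S$ of pairs and a set $Y$ of objects, write
\[
y(S)=\sum_{(i,k)\in S}y_{ik},\qquad y[Y]=\sum_{(i,k):\,U_{ik}\subseteq Y}y_{ik}.
\]
By Hall's theorem, the claims can be served if and only if $y[Y]\le|Y|$ for all $Y$. We then call $y$ \emph{feasible}, and call $Y$ \emph{tight} if $y[Y]=|Y|$.

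A tight set is used up by the claims inside it. It is therefore the union of the contour sets that it contains, and belongs to $\cL$. Since $y[\cdot]$ is supermodular, a union of tight sets is tight. We call the largest tight set the \emph{closed set}. An agent's \emph{current pair} is the one indexing her smallest contour set that is not contained in the closed set.

\paragraph{The EPS mechanism.}
From time $0$ to time $1$, every agent raises the claim on her current pair at unit rate. This is the mechanism of Katta and Sethuraman~\cite{KS06}, whose bottlenecks correspond to the sets that become tight. It is ordinally efficient and envy-free. Let $z(t)$ be the closed set at time $t$, and let $\tau_{ik}$ be the first time at which $U_{ik}\subseteq z(t)$. Then
\[
\EPS_i(U_{ik})=\tau_{ik}.
\]

\paragraph{The RP mechanism.}
The agents arrive at independent times $\theta_i$, uniform on $[0,1]$. On arrival, an agent places a claim of size one on her current pair. She thus secures the best indifference class that is compatible with the classes secured by earlier agents. This is serial dictatorship with ties~\cite{Sv94} in a uniformly random order, and it is strategyproof. Let $Z(s)$ be the closed set at time $s$, and let $T_{ik}$ be the first time at which $U_{ik}\subseteq Z(s)$. Then
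\[
\RP_i(U_{ik})=\Pr(\theta_i\le T_{ik}).
\]

In both mechanisms the claims stay feasible and tight sets stay tight. There may be several ways to serve the final claims, and our results hold for any choice. The \emph{gap} of agent $i$ and the \emph{average gap} are
\[
\Delta_i=\max_k\bigl|\RP_i(U_{ik})-\EPS_i(U_{ik})\bigr|,\qquad \bar\Delta=\frac1n\sum_i\Delta_i.
\]

\section{Main Results}

Individual gaps need not vanish on the uniform domain. Consider the following profile from~\cite{SY14}, in which braces enclose indifference classes.
\[
1:\ o_1,\ o_2,\ o_3\qquad\quad 2:\ o_1,\ \{o_2\ o_3\}\qquad\quad 3:\ \{o_1\ o_2\},\ o_3
\]
Agent 3 receives $o_1$ or $o_2$ with probability $5/6$ under RP and $3/4$ under EPS. This remains true for every $n$ if we add completely indifferent agents and put the new objects in everyone's last class. We therefore bound the \emph{number} of agents with a large gap.

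\subsection{Comparing Closing Times}

For sets of objects $Y$ and $Y'$, let $S(Y,Y')$ be the set of pairs with $U_{ik}\subseteq Y$ and $U_{ik}\not\subseteq Y'$.

\begin{lemma}\label{lem:tight}
Let $y$ and $y'$ be feasible. If $Y$ is tight for $y$ and $Y'$ is tight for $y'$, then $S=S(Y,Y')$ satisfies
\[
y'(S)\le|Y\setminus Y'|\le y(S).
\]
\end{lemma}
\begin{proof}
We have $y'(S)\le y'[Y\cup Y']-y'[Y']\le|Y\cup Y'|-|Y'|$. Also, $y(S)=y[Y]-y[Y\cap Y']\ge|Y|-|Y\cap Y'|$.
\end{proof}

The next lemma turns such aggregate inequalities into a bound on how far each agent's closing times in one process lag behind those in another. The bound does not depend on the number of agents or on the number of indifference classes.

\begin{lemma}\label{lem:lag}
For each agent $i$ in some set, let $0=a_{i0}\le\dots\le a_{ir_i}\le1$ and $0=b_{i0}\le\dots\le b_{ir_i}\le1$ be random variables. Put
\[
\ell_{ik}=b_{ik}-a_{ik},\qquad m_{ik}=\tfrac12(a_{ik}+b_{ik}),\qquad \mu_{ik}=m_{ik}-m_{i,k-1},
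\]
and $S_{s,t}=\{(i,k):a_{ik}\le s,\ b_{ik}>t\}$. Suppose that a function $W\ge0$ satisfies
\begin{equation}\label{eq:hyp}
\E\sum_{(i,k)\in S_{s,t}}(\ell_{ik}-\ell_{i,k-1})\le\lambda\,\E\,\mu(S_{s,t})+W(\lambda)
\end{equation}
for all $0\le s<t\le1$ and $\lambda\in(0,1]$. Then for every $\delta\in(0,1)$,
\[
\E\sum_i\max_k\,(\ell_{ik}-\delta)_+^3\le24\sum_{j\ge0}4^{-j}\,W(2^{-j}\delta/16).
\]
\end{lemma}
\begin{proof}
Let $f_{ik}=(\ell_{ik}-\delta)_+$, and define
\[
\cE_i(\delta)=\sum_{k\ge1}\Bigl(f_{i,k-1}^2\,\mu_{ik}+(f_{ik}-f_{i,k-1})^2\Bigr),\qquad \cE(\delta)=\E\sum_i\cE_i(\delta).
\]
Note that $f_{i0}=0$, $f_{ik}\le1$, $\sum_k\mu_{ik}\le1$, and $|f_{ik}-f_{i,k-1}|\le2\mu_{ik}$. In particular $\cE(\delta)\le3n$.

Set $t=s+\delta$ in~\eqref{eq:hyp}, multiply by the weight $2-s-\delta/2\in[1,2]$, and integrate over $s\in[0,1-\delta]$. The pair $(i,k)$ lies in $S_{s,s+\delta}$ exactly when $a_{ik}\le s<b_{ik}-\delta$. The integral of the weight over this interval is $f_{ik}(2-m_{ik})$. Hence
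\begin{equation}\label{eq:int}
\E\sum_{i,k}(\ell_{ik}-\ell_{i,k-1})\,f_{ik}\,(2-m_{ik})\le2\lambda\,\E\sum_{i,k}f_{ik}\mu_{ik}+2W(\lambda).
\end{equation}

To bound the left side from below, fix $i$ and drop it from the notation. We have
\[
(\ell_k-\ell_{k-1})f_k\ge(f_k-f_{k-1})f_k=\tfrac12(f_k^2-f_{k-1}^2)+\tfrac12(f_k-f_{k-1})^2,
\]
and summation by parts gives
\[
\sum_{k=1}^{r}(f_k^2-f_{k-1}^2)(2-m_k)=f_r^2(2-m_r)+\sum_{k=1}^{r}f_{k-1}^2\mu_k.
\]
Since $2-m_k\ge1$, the left side of~\eqref{eq:int} is at least $\cE(\delta)/2$.

For the right side, the inequality $f_k^2\le2f_{k-1}^2+2(f_k-f_{k-1})^2$ gives $\sum_kf_k^2\mu_k\le2\cE_i(\delta)$. We use this with $\delta/2$ in place of $\delta$. Since $(\ell-\delta)_+\le(\ell-\delta/2)_+^2/(2\delta)$, we obtain
\[
\E\sum_{i,k}f_{ik}\mu_{ik}\le\cE(\delta/2)/\delta.
\]
Taking $\lambda=\delta/16$ in~\eqref{eq:int} now yields $\cE(\delta)\le\frac14\cE(\delta/2)+4W(\delta/16)$. As $\cE$ is bounded, iteration gives
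\[
\cE(\delta)\le4\sum_{j\ge0}4^{-j}W(2^{-j}\delta/16).
\]

Finally, if $v=f_k-f_{k-1}$ is positive, then $v\le2\mu_k$ and
\[
f_k^3-f_{k-1}^3=3f_{k-1}^2v+(3f_{k-1}+v)v^2\le6f_{k-1}^2\mu_k+3v^2.
\]
Summing over these $k$ shows that $\max_kf_k^3\le6\cE_i(\delta)$, which completes the proof.
\end{proof}

Under EPS, the claim on a pair equals the length of time for which the pair is current. We need an approximate version of this fact for RP. Fix $\eta\in(0,1)$ and stop both mechanisms at time $1-\eta$. Let $\bar T_{ik}=\min(T_{ik},1-\eta)$ and $\bar\tau_{ik}=\min(\tau_{ik},1-\eta)$, and put
\[
x_{ik}=\mathbf 1\{\bar T_{i,k-1}<\theta_i\le\bar T_{ik}\},\qquad
\nu_{ik}=\bar T_{ik}-\bar T_{i,k-1},\qquad
p_{ik}=\bar\tau_{ik}-\bar\tau_{i,k-1}.
\]
Thus $x$ and $p$ are the claim vectors of RP and EPS at time $1-\eta$. For a set $S$ of pairs and $X\in\cL$, let $J(S,X)$ be the set of agents whose current pair lies in $S$ when the closed set is $X$, with $J(S,O)=\emptyset$. Let $\mathcal J(S)=\{J(S,X):X\in\cL\}$.

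\begin{lemma}\label{lem:noise}
Fix finitely many sets of pairs $S_h$, numbers $w_h\ge0$, and $\gamma\in(0,1]$. Let
\[
\Sigma=\sum_h\ \sum_{J\in\mathcal J(S_h)}\exp\bigl(-\gamma^2\eta\,(w_h+|J|)\bigr).
\]
There is a random variable $V\ge0$ with $\E V\le\gamma^{-1}\bigl(1+2\ln(1/\eta)\bigr)\ln(1+2\Sigma)$ such that
\[
|x(S_h)-\nu(S_h)|\le5\gamma\bigl(\nu(S_h)+w_h\bigr)+V\quad\text{for all }h.
\]
\end{lemma}
\begin{proof}
We start with a standard maximal inequality. Suppose that random variables $X_j$ and $Y_j\ge0$ satisfy
\begin{equation}\label{eq:mgf}
\E\exp\bigl(\beta X_j-(e^\beta-1)Y_j\bigr)\le1\quad\text{for }\beta=\pm\gamma.
\end{equation}
For constants $u_j\ge0$, let $M=\max_j\,(|X_j-Y_j|-\gamma Y_j-\gamma u_j)_+$. Since $e^\beta-1\le\beta+\beta^2$, bounding the maximum by a sum gives $\E e^{\gamma M}\le1+2\sum_je^{-\gamma^2u_j}$. By Jensen's inequality,
\begin{equation}\label{eq:max}
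\E M\le\gamma^{-1}\ln\Bigl(1+2\sum_je^{-\gamma^2u_j}\Bigr).
\end{equation}

Let $A_s(J)$ be the number of agents $i\in J$ with $\theta_i\ge s$. An agent who has not arrived before time $s$ arrives at rate $1/(1-s)$. The number of claims placed in a fixed set $S$ is therefore a counting process with bounded intensity on $[0,1-\eta]$, and its integrated intensity is
\[
\kappa(S)=\int_0^{1-\eta}\frac{A_s\bigl(J(S,Z(s-))\bigr)}{1-s}\,ds.
\]
The exponential martingale of a counting process~\cite{B81} shows that $X=x(S)$ and $Y=\kappa(S)$ satisfy~\eqref{eq:mgf}. Apply~\eqref{eq:max} with $u_h=w_h$, and recall that $\emptyset\in\mathcal J(S_h)$. This gives $V'\ge0$ with $\E V'\le\gamma^{-1}\ln(1+2\Sigma)$ and
\begin{equation}\label{eq:xk}
|x(S_h)-\kappa(S_h)|\le\gamma\bigl(\kappa(S_h)+w_h\bigr)+V'\quad\text{for all }h.
\end{equation}

Next fix $s\le1-\eta$. For fixed $J$, the binomial variable $X=A_s(J)$ and its mean $Y=(1-s)|J|$ satisfy~\eqref{eq:mgf}. Apply~\eqref{eq:max} to all $(h,J)$ with $J\in\mathcal J(S_h)$, using the constants $(1-s)(w_h+|J|)$. This gives $V_s\ge0$ with $\E V_s\le\gamma^{-1}\ln(1+2\Sigma)$ and
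\[
\Bigl|\frac{A_s(J)}{1-s}-|J|\Bigr|\le2\gamma|J|+\gamma w_h+\frac{V_s}{1-s}
\]
for all such $(h,J)$. In particular we may take $J=J(S_h,Z(s-))$. The integral of $|J(S_h,Z(s-))|$ over $[0,1-\eta]$ is $\nu(S_h)$, so
\begin{equation}\label{eq:kn}
|\kappa(S_h)-\nu(S_h)|\le2\gamma\,\nu(S_h)+\gamma w_h+V'',\qquad V''=\int_0^{1-\eta}\frac{V_s}{1-s}\,ds.
\end{equation}
Inequalities~\eqref{eq:xk} and~\eqref{eq:kn} prove the lemma with $V=V'+2V''$.
\end{proof}

\subsection{Equivalence Results}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$. At most $CD/\eps^4$ agents have a gap larger than $\eps$, where one may take
\begin{enumerate}
\item[(a)] $D=\ln^2(2/\eps)$ if the profile is uniform;
\item[(b)] $D=d\,\ln(en/d)\,\ln(2/\eps)$ for any profile of diversity $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\eta=\delta=\eps/8$. We apply Lemma~\ref{lem:noise} to three kinds of families:
\begin{enumerate}
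\item[(i)] the nonempty sets $S(Y,z)$ with $Y\in\cL$, for a fixed $z\in\cL$;
\item[(ii)] the nonempty sets $S(z,Y)$ with $Y\in\cL$, for a fixed $z\in\cL$;
\item[(iii)] a single set of the form $\{(i,k):i\in I,\ k\le k_i\}$.
\end{enumerate}

First we bound $\Sigma$. For part (b) take all weights to be zero, so that $\Sigma\le|\cL|^2$. For part (a), give a set $S(Y,Y')$ in (i) or (ii) the weight $|Y\setminus Y'|$, and give the set in (iii) weight zero. The members of $\cL$ are now prefixes, so each weight occurs at most once in a family.

Consider $S=S(Y,Y')$ of weight $j$, where $Y'\subsetneq Y$. As the prefix $X$ grows up to $Y'$, an agent whose current pair is in $S$ keeps that pair. The sets $J(S,X)$ with $X\subseteq Y'$ therefore form a chain, which has at most one member of each size. There are at most $j-1$ prefixes strictly between $Y'$ and $Y$, and $J(S,X)$ is empty for $X\supseteq Y$. With $\rho=\gamma^2\eta$, we get
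\[
\Sigma\le\sum_{j\ge1}e^{-\rho j}\Bigl(j+\sum_{l\ge0}e^{-\rho l}\Bigr)\le C/\rho^2 .
\]
In (iii), the sets $J(S,X)=\{i\in I:U_{ik_i}\not\subseteq X\}$ form a chain, so again $\Sigma\le C/\rho^2$. Using Lemma~\ref{lem:div} for part (b), we conclude that for all three families
\begin{equation}\label{eq:V}
\E V\le\frac{C\ln(2/\eps)}{\gamma}\times
\begin{cases}\ln\bigl(2/(\gamma\eps)\bigr)&\text{in part (a)},\\ d\ln(en/d)&\text{in part (b)}.\end{cases}
\end{equation}

Now we verify~\eqref{eq:hyp}. Let $\gamma=\lambda/10$. We may assume that $s<t<1-\eta$, since otherwise $S_{s,t}$ is empty for both choices of $(a,b)$ below.

Take $(a,b)=(\bar T,\bar\tau)$. Then $S=S_{s,t}=S(Z(s),z(t))$ is empty or belongs to family (i). By Lemma~\ref{lem:tight}, both $p(S)$ and the weight of $S$ are at most $x(S)$. Lemma~\ref{lem:noise} gives
\[
(1-5\gamma)\,p(S)\le(1-5\gamma)\,x(S)\le(1+5\gamma)\,\nu(S)+V.
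\]
Since $\mu=(p+\nu)/2$, this says that $p(S)-\nu(S)\le\lambda\mu(S)+V$.

Take instead $(a,b)=(\bar\tau,\bar T)$. Then $S=S_{s,t}=S(z(s),Z(t))$ is empty or belongs to family (ii). Both $x(S)$ and the weight of $S$ are at most $p(S)$, so
\[
\nu(S)-p(S)\le\nu(S)-x(S)\le\lambda\mu(S)+V.
\]

In both cases~\eqref{eq:hyp} holds, with $W(\lambda)$ equal to the right side of~\eqref{eq:V} at $\gamma=\lambda/10$. The $j$th term of the series in Lemma~\ref{lem:lag} is then at most $C(j+1)2^{-j}D/\eps$. Writing $G_i=\max_k|\bar T_{ik}-\bar\tau_{ik}|$, we obtain
\begin{equation}\label{eq:cube}
\E\sum_i(G_i-\delta)_+^3\le CD/\eps .
\end{equation}

Finally we pass from closing times to probabilities. Let $I$ be the set of agents $i$ for whom $\RP_i(U_{ik_i})-\EPS_i(U_{ik_i})>\eps$ for some $k_i$, and let $S$ be the corresponding set in (iii). Stopping at time $1-\eta$ lowers each of these two probabilities by an amount between $0$ and $\eta$. Hence
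\[
(\eps-\eta)|I|\le|\E x(S)-p(S)|\le\E|x(S)-\nu(S)|+\E\sum_{i\in I}G_i .
\]
As $\nu(S)\le|I|$, Lemma~\ref{lem:noise} with $\gamma=\eps/40$ bounds the first term by $\eps|I|/8+CD/\eps$. As $G_i\le2\delta+(G_i-\delta)_+^3/\delta^2$, inequality~\eqref{eq:cube} bounds the second by $\eps|I|/4+CD/\eps^3$. It follows that $|I|\le CD/\eps^4$. The same argument applies to the agents with a difference below $-\eps$.
\end{proof}

The theorem lets RP inherit approximate versions of the properties of EPS. This needs a short argument, because envy involves other agents' lotteries, and because small losses for some agents might pay for large gains for others.

\begin{corollary}\label{cor:rp}
Let $\alpha,\eps\in(0,1]$, consider a profile with $d\le\alpha n$, and let $D$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] The average gap satisfies $\bar\Delta\le C\alpha^{1/4}\ln^{1/2}(e/\alpha)$.
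\item[(b)] If $Q$ weakly dominates the RP assignment, the average gain from replacing RP by $Q$ is at most $\bar\Delta+\sqrt{2\bar\Delta}$.
\item[(c)] Under RP, at most $CD/\eps^5$ agents envy some other agent by more than $\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $\eps_0=\alpha^{1/4}\ln^{1/2}(e/\alpha)$; we may assume that $\eps_0<1$. Integrating the bound of Theorem~\ref{thm:main}(b) over $[\eps_0,1]$ gives $\bar\Delta\le\eps_0+C\alpha\ln(e/\alpha)\ln(2/\eps_0)\,\eps_0^{-3}\le C\eps_0$.

(b) Let $u_i(t)$ be the largest contour set of $i$ inside $z(t)$, and let $\phi_i(t)=Q_i(u_i(t))-\EPS_i(u_i(t))$. Since $z(t)$ is tight, $\sum_i\EPS_i(u_i(t))=|z(t)|$, and so $\sum_i\phi_i(t)\le0$. Since $Q$ weakly dominates RP, $\phi_i(t)\ge-\Delta_i$.

Let $q_i=Q_i(U_{ik})-\tau_{ik}\ge0$, with $k$ chosen to maximize this difference. For $t\in[\tau_{ik},\tau_{ik}+q_i]$ we have $u_i(t)\supseteq U_{ik}$ and $\EPS_i(u_i(t))\le t$, so $\phi_i(t)\ge\tau_{ik}+q_i-t$. Therefore $\int_0^1\phi_i\ge q_i^2/2-\Delta_i$, and $\sum_iq_i^2\le2n\bar\Delta$. The gain of $i$ over RP is at most $q_i+\Delta_i$, and the Cauchy--Schwarz inequality finishes the proof.

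(c) Keep $\eta=\delta=\eps/8$. By~\eqref{eq:cube}, $\sum_i\Pr(G_i>2\delta)\le CD/\eps^4$. Thus all but $CD/\eps^5$ agents satisfy $\Pr(G_i>2\delta)\le\delta$. For such an agent $i$, we have $\RP_i(U_{ik})\ge\bar\tau_{ik}-3\delta$. An agent $j$ who arrives after $T_{ik}$ receives nothing from $U_{ik}$, so $\RP_j(U_{ik})\le\bar\tau_{ik}+3\delta+\eta$. The difference is less than $\eps$.
\end{proof}

\subsection{Manipulation of the Extended Probabilistic Serial Mechanism}

Theorem~\ref{thm:main} does not by itself limit manipulation of EPS, since a manipulator could be one of the exceptional agents at the profile that she creates. We therefore compare two runs of EPS directly.

\begin{theorem}\label{thm:sp}
Let $\eps\in(0,1]$. In a profile of diversity $d$, at most $Cd/\eps^4$ agents can gain more than $\eps$ under EPS by unilaterally reporting some other weak order. In particular, at most $C/\eps^4$ agents can do so in a uniform profile.
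\end{theorem}
\begin{proof}
For each such agent $i$, fix a misreport and a true contour set $V_i$ whose probability it raises by more than $\eps$. Let $t_i=\EPS_i(V_i)$ be the closing time of $V_i$ in the truthful run.

Fix $i$, and use primes for the run in which she misreports. Both runs continue to time $1$. We index the claims of $i$ by her true and her reported contour sets together, so that Lemma~\ref{lem:tight} applies to the two claim vectors and the sets $z(s)$ and $z'(t)$. The claims of $i$ add up to one. Hence the other agents satisfy~\eqref{eq:hyp} with $(a,b)=(\tau,\tau')$ and $W\equiv1$. Lemma~\ref{lem:lag} gives
\[
\sum_{j\ne i}\max_k\,(\tau'_{jk}-\tau_{jk}-\eps/4)_+^3\le32 .
\]
So at most $K=2048/\eps^3$ other agents have a contour set whose closing is delayed by more than $\eps/2$.

Agent $i$ receives at most $t_i+\eps$ from $z'(t_i+\eps)$, because this set is used up by claims made by that time. Consequently there is an object $o_i\in V_i$ outside $z'(t_i+\eps)$.

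Divide $[0,1]$ into $\lceil2/\eps\rceil$ intervals of length at most $\eps/2$, and consider the manipulators whose times $t_i$ lie in one interval. Draw an arc from $i$ to $j\ne i$ if $o_i\in V_j$. In that case the misreport of $i$ delays the closing of $V_j$ beyond $t_i+\eps\ge t_j+\eps/2$. Thus every out-degree is at most $K$. By Tur\'an's theorem, some independent set contains at least a fraction $1/(2K+1)$ of these agents. Each member $j$ of this set strictly prefers $o_j$ to the objects of the other members, so the set has at most $d$ members. The number of manipulators is therefore at most $\lceil2/\eps\rceil(2K+1)d$.
\end{proof}

\subsection{Impossibility Results}

We first show that the exponent $4$ in Theorem~\ref{thm:main}(b) cannot be lowered. Let $\Gamma(\alpha)$ be the supremum of $\bar\Delta$ over all $n$ and all profiles with $d\le\alpha n$.

\begin{theorem}\label{thm:sharp}
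For every $\alpha\in(0,1]$,
\[
c\,\alpha^{1/4}\ln^{-1/4}(e/\alpha)\le\Gamma(\alpha)\le C\,\alpha^{1/4}\ln^{1/2}(e/\alpha).
\]
The lower bound is attained by profiles with arbitrarily many agents.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:rp}(a). For the lower bound, let $R$ be a sufficiently large multiple of $4$. We construct arbitrarily large profiles with $d/n\le CR^{-4}\ln R$ in which at least half of the agents have a gap of at least $1/(3R)$. Taking $R$ of order $(\ln(e/\alpha)/\alpha)^{1/4}$ then proves the theorem. The construction uses uniform markets, called sources, to create a gap, and a grid of shared objects to pass it on to many more agents.

\paragraph{A source.}
For a large integer $g$, let
\[
\sigma=\lceil\sqrt g\,\ln g\rceil,\qquad L=\lfloor g/(64\sigma)\rfloor,\qquad m_j=\lceil g/16\rceil+2j\sigma\quad(1\le j\le L).
\]
Note that $m_L+\sigma\le g/8$. The objects of a source form consecutive blocks $X_1,Y_1,\dots,X_L,Y_L$ with $|X_j|=|Y_j|=m_j$. Level $j$ has $g$ \emph{narrow} agents, whose top class is the prefix ending with $X_j$, and $g$ \emph{wide} agents, whose top class is the prefix ending with $Y_j$. For now, each agent is indifferent among all other objects, including dummy objects that balance the market. Under EPS both prefixes of level $j$ close at time $m_j/g$.

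Under RP, say that an agent is \emph{served} if she obtains her top class. Call the source \emph{good} if, for every $j$, each of the two groups of level $j$ has fewer than $m_j$ arrivals by time $(m_j-\sigma)/g$ and at least $m_j$ arrivals by time $(m_j+\sigma)/g$. By Hoeffding's inequality, this fails with probability at most $4Le^{-2\ln^2g}$.

In a good source, induction on $j$ shows that both prefixes of level $j$ close between these two times, and that no longer prefix is tight by the second of them. In particular, all service ends by time $1/8$. Narrow agents of level $j$ are served until $m_j$ of them, or $2m_j$ agents of the level in all, have been served. The number served is thus $\min(m_j,H_j)$, where $H_j$ counts the narrow agents among the first $2m_j$ arrivals of the level.

The hypergeometric variable $H_j$ is symmetric about $m_j$, and by Stirling's formula it takes each value with probability at most $C/\sqrt g$. Hence $\E(m_j-H_j)_+\ge c\sqrt g$. It follows that, for an absolute constant $c_0>0$ and all large $g$, the expected number of narrow agents served at level $j$ is at most $m_j-c_0\sqrt g$. Put $m=\sum_jm_j$, and write the expected total number of narrow agents served as $m-\Lambda$. Then
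\begin{equation}\label{eq:Lambda}
\Lambda\ge c_0L\sqrt g\ge cg/\ln g .
\end{equation}
From now on $g=\lfloor c_0^2R^2\rfloor$.

\paragraph{The grid.}
Let $M=R^2/8$ and $h=1/(4M)=2/R^2$. Let $\xi_k$ be a sum of $k$ independent random signs. For $0\le u,v\le M$, define
\[
\tau(u,v)=\frac14+(u+v)h,\qquad
\ell(u,v)=\frac1R\,\E\Bigl(1-\frac{|u-v+\xi_{u+v}|}{R}\Bigr)_+ .
\]
For $u,v\ge1$, conditioning on one sign and using the Lipschitz constant of the integrand give
\begin{equation}\label{eq:heat}
\ell(u,v)=\frac{\ell(u-1,v)+\ell(u,v-1)}2,\qquad|\ell(u-1,v)-\ell(u,v-1)|\le h.
\end{equation}
We also have
\begin{equation}\label{eq:mass}
\ell(u,u)\ge\frac1{2R}\quad(u\le M),\qquad\sum_{u=1}^M\ell(u,0)=\sum_{v=1}^M\ell(0,v)\le1.
\end{equation}
The first bound holds because $\E|\xi_{2u}|\le\sqrt{2u}\le R/2$. The second holds because $\sum_{u\ge0}\Pr(u+\xi_u<R)$ is the expected number of fair coin tosses needed for $R/2$ heads, which is $R$.

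There are $2M$ \emph{batches} of $B$ agents each, where $B$ is a multiple of $4M$ that will tend to infinity with $R$ fixed. The row batches are indexed by $b=(u,0)$ and the column batches by $b=(0,v)$, for $1\le u,v\le M$. Batch $b$ has $K_b=\lfloor B\ell(b)/\Lambda\rfloor$ sources of its own. It consists of their narrow agents, together with enough additional agents to reach size $B$. This is possible because $K_bLg\le B\sqrt g/(c_0R)\le B$. The wide agents belong to no batch, so $2MB\le n\le4MB$.

Besides the objects of the sources, there are \emph{pools} of identical objects. The entry pool $b$ has $B\tau(b)-K_bm$ objects. For $u,v\ge1$, pool $(u,v)$ has $2hB$ objects. A member of row batch $(u,0)$ ranks first her prefix in her source, if she has one, and then the pools $(u,0),(u,1),\dots,(u,M)$ in this order. A member of column batch $(0,v)$ does likewise with $(0,v),(1,v),\dots,(M,v)$. Every agent puts all remaining objects in her last class. At most $3n/4$ objects have been specified, and we add dummy objects to reach $n$.

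No two agents have opposite strict preferences within a source, within a pool, or among the dummy objects. By~\eqref{eq:mass}, $d\le2B/\Lambda+M^2+2M+1$. For large $B$, inequality~\eqref{eq:Lambda} then gives
\[
d/n\le2/(M\Lambda)\le CR^{-4}\ln R.
\]

\paragraph{The closing times.}
Claims on $O$ close nothing until all claims have been made. Until then, each source behaves as it does in isolation, and a pool closes when the claims on it reach its size. Under EPS, the claims on the entry pool $b$ at time $t\in[1/8,\tau(b)]$ total $Bt-K_bm$, so it closes at $\tau(b)$. By induction on $u+v$, pool $(u,v)$ closes at $\tau(u,v)$.

Under RP, let $F_b(t)$ count the members of batch $b$ who arrive by time $t$ and are not served in a source. Put $\zeta=R^{-10}$. For large $R$, a source fails to be good with probability less than $\zeta/2$. Apply the law of large numbers to the sources and the Glivenko--Cantelli theorem to the arrival times. With probability tending to one as $B\to\infty$,
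\begin{equation}\label{eq:lln}
\bigl|F_b(t)-\bigl(Bt-K_bm+B\ell(b)\bigr)\bigr|\le\zeta B\quad\text{for all $b$ and all }t\in[1/8,1].
\end{equation}
On this event, we claim that the closing time $T(u,v)$ of every pool satisfies
\begin{equation}\label{eq:grid}
|T(u,v)-\tau(u,v)+\ell(u,v)|\le2(u+v)\zeta .
\end{equation}
For the entry pools this follows directly from~\eqref{eq:lln}. For the others we use induction on $u+v$. Until it closes, the number of claims on pool $(u,v)$ at time $t$ is within $4\zeta B$ of
\[
B\bigl(t-T(u-1,v)\bigr)_++B\bigl(t-T(u,v-1)\bigr)_+ .
\]
By~\eqref{eq:heat} and the induction hypothesis, the two starting times differ by at most $h+8M\zeta<2h-4\zeta$. The pool therefore closes after both of them, at a time within $2\zeta$ of their average plus $h$. Together with~\eqref{eq:heat}, this proves~\eqref{eq:grid}.

Now take a member of batch $(u,0)$ or $(0,u)$, and consider her contour set ending with pool $(u,u)$. Its probability under EPS is $\tau(u,u)$. Under RP, by~\eqref{eq:mass} and~\eqref{eq:grid}, it closes by time $\tau(u,u)-1/(2R)+4M\zeta$, unless~\eqref{eq:lln} fails or her own source is not good. For large $B$ these exceptions have total probability at most $\zeta$. Her gap is thus at least $1/(2R)-(4M+1)\zeta\ge1/(3R)$. The batches contain at least half of the agents, as required.
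\end{proof}

A single source is a uniform profile in which $Lg$ agents have a gap of at least $c_0/\sqrt g$. For small $\eps$, the number of exceptional agents in Theorem~\ref{thm:main}(a) can therefore be as large as $c\,\eps^{-3}/\ln(1/\eps)$. On the uniform domain itself the best exponent thus lies between $3$ and $4$, and we have not determined it.

On large uniform profiles, RP is exactly strategyproof, nearly efficient on average, and nearly envy-free for most agents. EPS is exactly efficient and envy-free, and nearly strategyproof for most agents. Our last result shows that it is not enough to relax efficiency alone. For unrestricted strict preferences, Basteck and Ehlers~\cite{BE23} obtain a strong conflict of this kind from profiles in which all agents have different favorite objects. No such profile is uniform.

\begin{theorem}\label{thm:ef}
Let $n$ be a multiple of $6$. For every strategyproof and envy-free mechanism on the uniform domain, there is a profile at which its outcome is weakly dominated by an assignment that gives half of the agents a gain of at least $1/6$.
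\end{theorem}
\begin{proof}
Split the objects into consecutive thirds $O_1,O_2,O_3$, and consider three preferences, given by their indifference classes:
\[
\mathsf A:\ O_1,\ O_2,\ O_3\qquad\quad \mathsf B:\ O_1\cup O_2,\ O_3\qquad\quad \mathsf C:\ O_1,\ O_2\cup O_3 .
\]
By envy-freeness, all agents of types $\mathsf A$ and $\mathsf C$ have the same probability $x$ of receiving an object in $O_1$. Likewise, all agents of types $\mathsf A$ and $\mathsf B$ have the same probability $y$ of receiving an object in $O_1\cup O_2$. By strategyproofness, $x$ does not change when one agent switches between $\mathsf A$ and $\mathsf C$, and $y$ does not change when one agent switches between $\mathsf A$ and $\mathsf B$.

Split the agents into two halves, and name a profile by the types of the halves. At $\mathsf{AA}$ we have $x=1/3$ and $y=2/3$. Switching agents one at a time gives
\[
x(\mathsf{CA})=\tfrac13,\qquad y(\mathsf{AB})=\tfrac23,\qquad x(\mathsf{CB})=x(\mathsf{AB}),\qquad y(\mathsf{CB})=y(\mathsf{CA}).
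\]
The supply of $O_1\cup O_2$ forces $x(\mathsf{CB})+y(\mathsf{CB})\le4/3$. Hence $x(\mathsf{AB})\le1/2$ or $y(\mathsf{CA})\le5/6$.

In the first case, at $\mathsf{AB}$, give the two halves the lotteries $(\frac23,0,\frac13)$ and $(0,\frac23,\frac13)$ over $(O_1,O_2,O_3)$. In the second case, at $\mathsf{CA}$, give them $(\frac13,0,\frac23)$ and $(\frac13,\frac23,0)$. In each case the new assignment weakly dominates the outcome of the mechanism, and every agent of type $\mathsf A$ gains at least $1/6$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BE23} C.~Basteck and L.~Ehlers. Strategy-proof and envy-free random assignment. \emph{Journal of Economic Theory}, 209, 2023.

\bibitem{BM01} A.~Bogomolnaia and H.~Moulin. A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100:295--328, 2001.

\bibitem{BM02} A.~Bogomolnaia and H.~Moulin. A simple random assignment problem with a unique solution. \emph{Economic Theory}, 19:623--636, 2002.

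\bibitem{B81} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{CK10} Y.-K.~Che and F.~Kojima. Asymptotic equivalence of probabilistic serial and random priority mechanisms. \emph{Econometrica}, 78:1625--1672, 2010.

\bibitem{CW26} S.~Chen and P.~Wang. Equal budgets across tiers. arXiv:2612.03607, 2026.

\bibitem{CM01} H.~Cr\`es and H.~Moulin. Scheduling with opting out: Improving upon random priority. \emph{Operations Research}, 49:565--577, 2001.

\bibitem{DG57} E.~De Giorgi. Sulla differenziabilit\`a e l'analiticit\`a delle estremali degli integrali multipli regolari. \emph{Memorie della Accademia delle Scienze di Torino}, 3:25--43, 1957.

\bibitem{KS06} A.-K.~Katta and J.~Sethuraman. A solution to the random assignment problem on the full preference domain. \emph{Journal of Economic Theory}, 131:231--250, 2006.

\bibitem{KM10} F.~Kojima and M.~Manea. Incentives in the probabilistic serial mechanism. \emph{Journal of Economic Theory}, 145:106--123, 2010.

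\bibitem{K70} S.~N.~Kruzhkov. First order quasilinear equations in several independent variables. \emph{Mathematics of the USSR-Sbornik}, 10:217--243, 1970.

\bibitem{LP12} Q.~Liu and M.~Pycia. Ordinal efficiency, fairness, and incentives in large markets. Working paper, 2012.

\bibitem{M09} M.~Manea. Asymptotic ordinal inefficiency of random serial dictatorship. \emph{Theoretical Economics}, 4:165--197, 2009.

\bibitem{S72} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem{SY14} J.~Sethuraman and C.~Ye. A note on the assignment problem with uniform preferences. arXiv:1412.6078, 2014.

\bibitem{Sv94} L.-G.~Svensson. Queue allocation of indivisible goods. \emph{Social Choice and Welfare}, 11:323--330, 1994.

\bibitem{V21} S.~Vijaykumar. Stability and efficiency of random serial dictatorship. arXiv preprint, 2021.

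\end{thebibliography}

\end{document}
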